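# On the order of convergence and finite termination of decomposition-based branch-and-bound for two-stage stochastic mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decomposition-based branch-and-bound (**DBAB**) algorithm of Sherali and Zhu treats two-stage stochastic programs with 0-1 mixed-integer variables in both stages. It partitions the first-stage space into boxes and convexifies each scenario over each box, and it is known to converge in the limit. We study how fast it converges and when it stops. We assume a feasible instance with bounded variables, finitely many scenarios and rational data. Nodal problems are solved exactly, and one linear program per node is added to update the incumbent. For every fixed instance with $q$ continuous first-stage variables, the number of nodes under longest-edge bisection is $O(1)$, $\Theta(\log(1/\epsilon))$ or $\Theta(\epsilon^{-d})$ as the tolerance $\epsilon$ tends to zero. A local condition on the optimal set determines the case and the integer $d\le q-1$. A variant that branches at fractions with small denominators obeys the same trichotomy. It terminates at zero tolerance if and only if the bounds of some finite family of boxes certify optimality. Under a general-position condition, no family of boxes improves on the order $\epsilon^{-d}$. For the two rules driven by the nodal solution we prove the bound $O(\epsilon^{-e}\log^{q-e}(1/\epsilon))$, where $e$ is the smaller of $q-1$ and the dimension of the optimal set. This power of $\epsilon$ is sharp in the worst case. Finally, an explicit perturbation of the binary recourse costs makes longest-edge bisection finite and exact on every instance.

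**Key words.** Two-stage stochastic mixed-integer programs – Branch-and-bound – Convexification – Order of convergence – Finite termination

## 1. Introduction

In a two-stage stochastic program, a decision $x$ is fixed before the random data are observed, and a recourse decision $y$ is chosen afterwards. With scenarios $s=1,\ldots,S$ of probabilities $p_s$, the 0-1 mixed-integer model reads

$$\textbf{SMIP:}\quad\text{Minimize}\ \ F(x)\equiv c^Tx+\sum_{s=1}^Sp_sf_s(x)\quad\text{subject to}\ \ x\in X\cap\Omega,\tag{1a}$$

where

$$X\equiv\{x\in R^n:Ax\ge b,\ x_i\text{ binary},\ \forall i\in I_2\},\qquad\Omega\equiv\{x:l\le x\le u\},\tag{1b}$$

$$f_s(x)\equiv\min\{g^Ty:W_sy\ge r_s-T_sx,\ y\in Y\},\qquad Y\equiv\{y\in R^m_+:y_j\text{ binary},\ \forall j\in J_2\}.\tag{1c}$$

Here $[l_i,u_i]=[0,1]$ for $i\in I_2$. The remaining indices form the set $I_1$ of continuous first-stage variables, and $q\equiv|I_1|\ge1$. We put $f_s(x)=+\infty$ if (1c) is infeasible or $x\notin\Omega$.

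When the first stage is purely binary, decomposition methods such as those of Laporte and Louveaux [13] and Sherali and Fraticelli [19] are finite. Continuous first-stage variables are harder to handle, because $f_s$ is in general nonconvex and discontinuous. Ahmed et al. [1] point out the difficulty that oblique discontinuities cause for rectangular branching. They obtain a finite method for pure integer recourse and a fixed technology matrix by changing variables. Carøe and Schultz [4] branch on $x$ and bound by a Lagrangian dual. Kim and Dandurand [12] give a finitely terminating version of that scheme, with conditions under which an optimum can be identified after termination.

Sherali and Zhu [20] introduced Algorithm DBAB for the general model (1). Their main result, proved for three branching rules under relatively complete recourse, is an alternative. Either the algorithm stops at an optimum, or the nodal solutions along every infinite branch accumulate only at optima. The result does not say which case occurs, and it gives no rate. Li and Grossmann [14] develop a related method for nonconvex constraints, and Robertson et al. [16] study the convergence order of the relaxations used in such methods. Dey et al. [6] bound the tree size for random, purely binary packing instances.

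Other convergent methods use different approximations of $f_s$. They include the dual functions of Ralphs and Hassanzadeh [15], the scaled cuts of van der Laan and Romeijnders [21], the ReLU cuts of Deng and Xie [5], and the nonlinear regularizers of Zhang and Jiang [22]. For their generalized conjugacy cuts, Zhang and Sun [23] prove a worst-case bound of order $\epsilon^{-n}$ on the number of iterations.

In global optimization, Shectman and Sahinidis [18] and Al-Khayyal and Sherali [2] obtain finite rectangular algorithms for special classes by a suitable choice of branching points. Hübner et al. [11] treat separable piecewise linear functions. Counting the boxes near the optimal set scale by scale is familiar from the cluster problem (Du and Kearfott [7]) and from Lipschitz optimization (Bachoc et al. [3]). We use this device too, but we count only the boxes near a certain subset of the optimal set, and we prove a matching lower bound.

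In this paper, we replace the alternative of [20] by quantitative statements. We assume the following.

**A1.** The bounds $l_i<u_i$ are finite, and the feasible recourse vectors are bounded uniformly over $x\in\Omega$.

**A2.** There are finitely many scenarios, each with $p_s>0$, and all data are rational.

**A3.** SMIP is feasible. Its optimal value is denoted by $\nu$ and its optimal set by $X^*$.

Neither relatively complete recourse nor continuity of $f_s$ is needed. Our results concern Rules A, B and C of [20] and a new Rule D, with exactly solved nodal problems and an added incumbent step.

- Under Rules C and D, we find the exact order of the number of nodes on every instance (Proposition 6).
- Rule D is finite whenever any rectangular scheme using the same bounds is finite (Proposition 7).
- Rules C and D are finite on every instance after an explicit perturbation that introduces no new optimal solutions (Proposition 8).
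- Under a general-position condition, Rules C and D are within a constant factor of the best rectangular scheme (Proposition 9).
- Rules A and B, whose boxes need not shrink to points, satisfy a bound whose power of $\epsilon$ is sharp in the worst case (Proposition 11).

Norms and distances are taken in the maximum norm. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the instance, but not on $\epsilon$ or on how ties are broken. We often use *Hoffman's bound* [10]: for a nonempty polyhedron $\{z:Dz\le h\}$ there is a constant $H$ such that every $z$ lies within distance $H\|\max\{Dz-h,0\}\|$ of it.

Section 2 states the algorithm and proves a nodal error bound. Section 3 contains the main result. Section 4 deals with finite termination and lower bounds, and Section 5 with Rules A and B. Section 6 gives examples, and Section 7 concludes.

## 2. Algorithm DBAB and a nodal error bound

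A *box* is a product $B=\prod_iB_i\subseteq\Omega$ of closed intervals, with $B_i$ equal to $\{0\}$, $\{1\}$ or $[0,1]$ for $i\in I_2$. Its edge lengths are written $|B_i|$. Let

$$\Gamma_s(B)\equiv\{(x,y):x\in B,\ y\in Y,\ T_sx+W_sy\ge r_s\}.$$

The lower bounding master program of [20] is equivalent to

$$\textbf{LBMP}(B):\quad L(B)\equiv\min\Big\{c^Tx+\sum_sp_sg^Ty_s:\ x\in X\cap B,\ (x,y_s)\in conv(\Gamma_s(B)),\ \forall s\Big\},\tag{2}$$

with $L(B)=+\infty$ in case of infeasibility. We keep the first-stage integrality restrictions in (2) throughout. Shrinking $B$ cannot decrease $L(B)$.

It is convenient to write convex combinations as expectations. All random vectors below take finitely many values. In this notation,

$$L(B)=\min\Big\{c^Tx+\sum_sp_sE[f_s(\xi_s)]:\ x\in X\cap B,\ \xi_s\in B,\ E[\xi_s]=x,\ \forall s\Big\}.\tag{3}$$

Given an optimal solution $(\bar x,\bar y_s,\forall s)$ of (2), write $(\bar x,\bar y_s)=E[(\xi_s,\zeta_s)]$, where the pairs $(\xi_s,\zeta_s)\in\Gamma_s(B)$ are independent. Let $v$ be a vertex of $B$ that is nearest to $\bar x$ in each coordinate, and define

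$$\theta_i\equiv|\bar x_i-v_i|,\qquad\theta\equiv\max_i\theta_i.$$

Since $x_i-v_i$ does not change sign on $B$,

$$E|\xi_{si}-v_i|=\theta_i,\qquad\forall s,\ \forall i.\tag{4}$$

A *pattern* $\beta=(\beta_0,\beta_1,\ldots,\beta_S)$ assigns values to the binary variables of the first stage and of each scenario. Fixing these values turns SMIP into a two-stage linear program, whose value we denote by $\Psi(\beta)\in[\nu,+\infty]$. The pattern is *optimal* if $\Psi(\beta)=\nu$. The binary parts of $(\bar x,\zeta_1,\ldots,\zeta_S)$ form a random pattern $\tilde\beta$.

It is shown in [20] that the bound is exact when $\theta=0$. The next result quantifies this. It rests on an exact penalty argument of the kind used by Feizollahi et al. [8].

**Proposition 1.** *There is a constant $\Lambda\ge1$ such that, for every box with $L(B)\le\nu$,*

$$\nu-L(B)\le\Lambda\theta,\qquad\operatorname{dist}(\bar x,X^*)\le\Lambda\theta,\qquad\Pr[\tilde\beta\text{ is not optimal}]\le\Lambda\theta.\tag{5}$$

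*Proof.* Fix a pattern $\beta$. Consider the polytope of tuples $(x,x_s,y_s,\forall s)$ with $x\in X\cap\Omega$ and $(x_s,y_s)\in\Gamma_s(\Omega)$, in which $(x,y_1,\ldots,y_S)$ has pattern $\beta$. On it, define

$$a\equiv c^Tx+\sum_sp_sg^Ty_s-\nu,\qquad\Delta\equiv\sum_s\|x_s-x\|.$$

Let $\chi=0$ if $\beta$ is optimal, and $\chi=1$ otherwise. We claim that, for some $\rho,\gamma>0$,

$$a+\rho\Delta\ge\gamma\,[\operatorname{dist}(x,X^*)+\chi].\tag{6}$$

Suppose that $\beta$ is optimal. The subset $\{\Delta=0\}$ is nonempty and $a\ge0$ on it, so Hoffman's bound gives $a\ge-H_1\Delta$. Applied to the nonempty subset $\{\Delta=0,\ a\le0\}$, it then gives

$$\operatorname{dist}(x,X^*)\le H_2(\Delta+\max\{a,0\})\le H_2(a+(1+H_1)\Delta).$$

If $\beta$ is not optimal, then $\Delta$ is positive on the compact subset $\{a\le0\}$. For large $\rho$, the function $a+\rho\Delta$ therefore has a positive minimum on the polytope. This proves (6). As there are finitely many patterns, the same $\rho$ and $\gamma$ serve for all.

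Apply (6) to $(\bar x,\xi_s,\zeta_s,\forall s)$ and take expectations. We have $E[a]=L(B)-\nu$, and (4) gives $E[\Delta]\le2nS\theta$. Hence

$$\nu-L(B)+\gamma\operatorname{dist}(\bar x,X^*)+\gamma\Pr[\tilde\beta\text{ is not optimal}]\le2nS\rho\,\theta.$$

All three terms on the left are nonnegative, and (5) follows. □

We consider four branching rules, of which the first three are from [20].

**Branching Rule A.** Select $p$ with $\theta_p=\theta$, and split $B_p$ at $\bar x_p$.

**Branching Rule B.** Select $p$ with $\theta_p=\theta$, and bisect $B_p$.

**Branching Rule C.** Select a longest edge $B_p$. If $p\in I_2$, replace it by $\{0\}$ and $\{1\}$. Otherwise, bisect it. (Ties are broken by $\theta_i$ in [20]; we allow any choice.)

**Branching Rule D.** Proceed as in Rule C, with one exception. If $p\in I_1$ and the interior of $B_p$ contains a fraction $j/k$ with $k^2|B_p|\le1$, split $B_p$ at that fraction.

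Two distinct fractions of this kind are at least $|B_p|$ apart, so Rule D is well defined. This separation property also underlies rounding by continued fractions [9].

**Algorithm DBAB** (*with tolerance $\epsilon\ge0$*).

**Step 0: Initialization Step.** Set the incumbent value $\hat\nu=\infty$. Create the active node $\Omega$ and go to Step 2.

**Step 1: Partitioning Step.** Replace the selected node by the two boxes given by the branching rule.

**Step 2: Bounding Step.** Solve LBMP$(B)$ for each new node $B$. If it is feasible, form a pattern $\beta$ from the binary part of $\bar x$ and, for each $s$, a most probable value of the binary part of $\zeta_s$. Compute $\Psi(\beta)$, and update the incumbent if $\Psi(\beta)<\hat\nu$.

**Step 3: Fathoming Step.** Discard all active nodes with $L(B)+\epsilon\ge\hat\nu$. If none remains, stop.

**Step 4: Node Selection Step.** Select an active node with the least bound, and go to Step 1. □

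The computation of $\Psi(\beta)$ is our only addition to the algorithm of [20]. If $\theta=0$, then every value of $\zeta_s$ is an optimal recourse for $\bar x$, so $\Psi(\beta)\le L(B)$ and the node is fathomed. Thus $\theta>0$ at every partitioned node, and Rules A and B split only continuous coordinates.

Let $N(\epsilon)$ denote the number of partitioning steps, so that the tree has $2N(\epsilon)+1$ nodes. Let $M(\epsilon)$ be the number of partitioned nodes with $L(B)<\nu-\epsilon$.

Under Rules C and D, the way an interval is split depends only on that interval. Each coordinate $i$ thus has a fixed tree of intervals with root $[l_i,u_i]$. Let $G_i$ be the set of all endpoints in this tree, and let $P_i(h)$ consist of its maximal intervals of length at most $h$. An *$h$-cell* is a box with $B_i\in P_i(h)$ for all $i$.

**Proposition 2.** *The following hold under Rule C or D.*

*(a) Every interval of length $h$ contains $O(1)$ endpoints of $P_i(h)$, uniformly in $h$. For $i\in I_1$, the members of $P_i(h)$ cover $[l_i,u_i]$.*

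*(b) A node whose edges are all at most $h$ lies in an $h$-cell. For any other node, the endpoints of each $B_i$ are endpoints of $P_i(h)$. An $h$-cell $Q$ is generated if every generated node properly containing $Q$ is partitioned.*

*(c) Let $i\in I_1$ and let $a\in[l_i,u_i]$ be rational. There is an $\eta>0$ such that, for all small $h$, no endpoint of $P_i(h)$ other than $a$ lies within $\eta h$ of $a$. Under Rule D, $a\in G_i$.*

*Proof.* (a) Let $i\in I_1$, and consider the points at which tree intervals longer than $h$ are split. Two tree intervals have disjoint interiors, or one lies in a child of the other. Hence the bisection points are more than $h/2$ apart. The fractions used by Rule D have $k^2<1/h$, so they are more than $h$ apart. In particular, only finitely many tree intervals are longer than $h$, and (a) follows.

(b) On a path from the root, every interval that is split before all edges are at most $h$ is longer than $h$. This gives the first two statements. For the third, consider a node each of whose intervals equals, or is an ancestor of, the corresponding interval of $Q$. The root is such a node. Unless the node is $Q$, its longest edge exceeds $h$, and one of its children is again such a node.

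(c) Under Rule C, let $k$ be the denominator of $(a-l_i)/(u_i-l_i)$. For small $h$ the endpoints are equally spaced, more than $h/2$ apart, so those other than $a$ are more than $h/(2k)$ from $a$.

Under Rule D, let $a=j/k$. A tree interval of length at most $1/k^2$ with $a$ in its interior is split at $a$, so $a\in G_i$. Now take an interval of length $t<1/k^2$ with endpoint $a$. Any other fraction whose denominator is at most $t^{-1/2}$ has distance at least $\sqrt t/k>t$ from $a$, so this interval is bisected. For small $h$, the members of $P_i(h)$ adjacent to $a$ are therefore longer than $h/2$. □

**Proposition 3.** *There is a constant $k_0$ such that, under each of the four rules and for every $\epsilon\ge0$, the incumbent is optimal once $k_0$ partitioning steps have been made. Consequently,*

$$M(\epsilon)\le N(\epsilon)\le M(\epsilon)+k_0.\tag{7}$$

*If the algorithm stops, then $\hat\nu\le\nu+\epsilon$, and every generated node with $L(B)<\nu-\epsilon$ has been partitioned.*

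*Proof.* Every selected node has $L(B)\le\nu$. This follows from Step 4 if an optimal point lies in an active node. If an optimal point lies in a fathomed node, then $\nu\ge\hat\nu-\epsilon$, and all active nodes have bounds below $\hat\nu-\epsilon$.

The pattern chosen in Step 2 has probability at least $2^{-S|J_2|}$. By (5), it is optimal if $L(B)\le\nu$ and $\theta<\theta_0\equiv2^{-S|J_2|}/\Lambda$. Hence, until the incumbent is optimal, all partitioned nodes have $\theta\ge\theta_0$. Under Rules A and B, every interval created in this period has length at least $\theta_0$, and a volume comparison bounds the number of leaves. Under Rules C and D, every node partitioned in this period has an edge longer than $\theta_0$. By Proposition 2 there are finitely many such boxes.

Once $\hat\nu=\nu$, only nodes with $L(B)<\nu-\epsilon$ are partitioned, which gives (7). The last statement follows from Step 3 and $\hat\nu\ge\nu$. □

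*Remark 1.* The added linear program changes neither the bounds nor the branching. If it is omitted and the algorithm is run at zero tolerance, then $M(\epsilon)$ is the number of steps after which the global lower bound reaches $\nu-\epsilon$. Our proofs estimate $M(\epsilon)$, so they also give the rate for the algorithm as stated in [20].

Moreover, $\theta\to0$ along every infinite branch. Under Rules A and B each step shortens an edge by at least $\theta$, and under Rules C and D all edges tend to zero. Thus (5) recovers the convergence result of [20] for the bound (2), without relatively complete recourse. □

## 3. Order of convergence under Branching Rules C and D

### 3.1. Local structure of the optimal set

Each $f_s$ is the minimum of finitely many rational polyhedral convex functions, one for each value of the binary recourse variables. In particular, it is lower semicontinuous.

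A finite set $\mathcal H$ of hyperplanes divides $R^n$ into relatively open polyhedra according to the signs of the defining affine functions. We call these polyhedra *strata*. Fix a rational $\mathcal H$ that includes the hyperplanes $x_i=l_i$ and $x_i=u_i$, such that $X\cap\Omega$ is a union of strata and each $f_s$ is affine or identically $+\infty$ on each stratum. Then $X^*$ is a closed union of strata of dimension at most $q$. Define the *margin*

$$\mu(z)\equiv\min\{1,\ \text{distance from }z\text{ to the hyperplanes of }\mathcal H\text{ not containing }z\}.$$

It is positive and continuous on each stratum.

Let $V\subseteq X^*$ be a stratum, let $z\in V$, and let $\|w\|<\mu(z)$. The stratum $U$ containing $z+w$ depends only on $V$ and the ray of $w$, and its closure contains $V$. Suppose that $f_s$ is finite on $U$, and equal there to an affine function $\alpha$. The *jump* $\jmath\equiv\alpha-f_s$ is affine on $V$, and it is nonnegative there by lower semicontinuity. It is therefore identically zero or everywhere positive on $V$. We have

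$$f_s(z+w)-f_s(z)=\jmath(z)+\nabla\alpha^Tw.\tag{8}$$

Let $\varphi_s(w)$ be the one-sided directional derivative of $f_s$ at $z$. By (8),

$$\varphi_s(w)=\begin{cases}\nabla\alpha^Tw&\text{if }f_s\text{ is finite on }U\text{ and }\jmath\equiv0,\\+\infty&\text{otherwise.}\end{cases}\tag{9}$$

So $\varphi_s$ depends on $V$ but not on $z$. It is also the minimum of the directional derivatives of those polyhedral convex functions that attain $f_s(z)$. Its epigraph is thus a finite union of polyhedral cones. The cone $\mathcal T$ of feasible directions of $X\cap\Omega$ at $z$ is polyhedral, and it too depends only on $V$.

A *coordinate cone* is a product of sets $\{0\}$, $R_+$, $R_-$ and $R$, with the factor $\{0\}$ for every $i\in I_2$. We say that $V$ *has a gap* in a coordinate cone $\mathcal C$ if there are a vector $w_0\in\mathcal T$ and random vectors $\tilde w_s\in\mathcal C$ with

$$E[\tilde w_s]=w_0,\ \forall s,\qquad c^Tw_0+\sum_sp_sE[\varphi_s(\tilde w_s)]<0.\tag{10}$$

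If all $\varphi_s$ are convex on $\mathcal C$, there is no gap. Indeed, Jensen's inequality would make $w_0$ a feasible descent direction at an optimal point.

**Proposition 4.** *There is a $\kappa\in(0,1/2]$ such that the following hold for every stratum $V\subseteq X^*$, every $z\in V$, every coordinate cone $\mathcal C$ and every box $B$.*

*(a) If $V$ has a gap in $\mathcal C$, if $0<t<\mu(z)$, and if $B\supseteq\Omega\cap\{z+w:w\in\mathcal C,\ \|w\|\le t\}$, then $L(B)\le\nu-\kappa t$.*

*(b) If $V$ has no gap in $\mathcal C$, and $B\subseteq\{z+w:w\in\mathcal C,\ \|w\|\le\kappa\mu(z)\}$, then $L(B)\ge\nu$.*

*Proof.* There are finitely many pairs $(V,\mathcal C)$, so it suffices to treat one.

(a) Scale a solution of (10) so that $\|\tilde w_s\|\le1$, and substitute $x=z+tw_0$ and $\xi_s=z+t\tilde w_s$ in (3). The values $\varphi_s(\tilde w_s)$ are finite, so these points lie in $\Omega$, and hence in $B$. By (8) and (9), the objective value is $\nu$ plus $t$ times the negative quantity in (10).

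(b) Let the pairs $(w_{sj},a_{sj})$, $j=1,\ldots,k_s$, list the generators of the cones forming the epigraph of $\varphi_s$ over $\mathcal C$. Let the vectors $w_{0j}$ generate $\mathcal T\cap\mathcal C$. Consider the linear system

$$\pi_s^Tw_{sj}\le a_{sj},\ \forall s,j,\qquad\Big(c+\sum_sp_s\pi_s\Big)^Tw_{0j}\ge0,\ \forall j.$$

If it is infeasible, Farkas' lemma gives multipliers $\lambda\ge0$ such that, with $w_0=\sum_j\lambda_{0j}w_{0j}$,

$$\sum_j\lambda_{sj}w_{sj}=p_sw_0,\ \forall s,\qquad c^Tw_0+\sum_{s,j}\lambda_{sj}a_{sj}<0.$$

Let $\tilde w_s$ equal $k_s\lambda_{sj}w_{sj}/p_s$ for a uniformly chosen $j$. By positive homogeneity of $\varphi_s$, this satisfies (10), contrary to the hypothesis. So the system has a solution, and

$$\varphi_s(w)\ge\pi_s^Tw,\ \forall w\in\mathcal C,\qquad\Big(c+\sum_sp_s\pi_s\Big)^Tw\ge0,\ \forall w\in\mathcal T\cap\mathcal C.\tag{11}$$

Next, every jump that is not identically zero satisfies $\jmath(z)\ge\kappa_1\mu(z)$ on $V$, for a constant $\kappa_1>0$. This is clear if $\jmath$ is constant. Otherwise, $\jmath$ decreases at a fixed rate along some direction in $V$, and it remains nonnegative over the distance $\mu(z)$ from $z$.

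Choose $\kappa$ so small that $|(\nabla\alpha-\pi_s)^Tw|\le\kappa_1$ for $\|w\|\le\kappa$ and for all the finitely many $\alpha$. Then (8), (9) and (11) yield

$$f_s(z+w)\ge f_s(z)+\pi_s^Tw\qquad\text{for }w\in\mathcal C,\ \|w\|\le\kappa\mu(z).$$

The objective in (3) is therefore at least $\nu+(c+\sum_sp_s\pi_s)^T(x-z)$. Since $x-z\in\mathcal T\cap\mathcal C$, this is at least $\nu$. □

The margin tends to zero at the boundary of a stratum. The next result supplies a nearby optimal point whose margin is large at the relevant scale.

**Proposition 5.** *For every $K\ge1$ there is a $K'$ with the following property. For all small $h>0$ and all $x\in X^*$, there are $z\in X^*$ and $r\in[h,K'h]$ with $\|z-x\|\le r$ and $\mu(z)\ge Kr$.*

*Proof.* By compactness and Hoffman's bound, there is an $H\ge1$ as follows. If a point of a stratum $U\subseteq X^*$ is within $t\le1/H$ of a hyperplane of $\mathcal H$, then the closure of $U$ meets that hyperplane within $Ht$ of the point. Put $K'=(1+HK)^q$, and let $h\le1/(HKK')$.

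Start with $z=x$ and $r=h$. While $\mu(z)<Kr$, some hyperplane not containing $z$ is within $Kr$ of $z$. Move $z$ onto it by at most $HKr$, staying in the closure of the current stratum, and multiply $r$ by $1+HK$. This preserves $z\in X^*$ and $\|z-x\|\le r$. Each move lowers the dimension of the stratum of $z$, so there are at most $q$ moves. □

### 3.2. The main result

Fix Rule C or D. For a stratum $V\subseteq X^*$, let $I(V)$ be the set of $i\in I_1$ such that $x_i$ is constant on $V$ with value in $G_i$. Under Rule D, these are all the continuous coordinates that are constant on $V$. Under Rule C, the value must also be a dyadic subdivision point of $[l_i,u_i]$.

A coordinate cone is *admissible* for $V$ if its factor is $R_+$ or $R_-$ for $i\in I(V)$, and $R$ for $i\in I_1\setminus I(V)$. Call $V$ *defective* if it has a gap in some admissible cone, and define

$$d\equiv\max\{\dim V:V\text{ is defective}\},\qquad d\equiv-1\text{ if no stratum is defective}.\tag{12}$$

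We write $d_C$ or $d_D$ to indicate the rule. Every cone admissible under Rule D lies in one that is admissible under Rule C. On a stratum of dimension $q$, the $\varphi_s$ are linear in the continuous coordinates, so there is no gap. Hence

$$d_D\le d_C\le\min\{\dim X^*,\ q-1\}.$$

**Proposition 6. (Convergence result).** *Let A1–A3 hold, and run Algorithm DBAB with Rule C or D. As $\epsilon\downarrow0$,*

$$N(\epsilon)=\begin{cases}O(1)&\text{if }d=-1,\\\Theta(\log(1/\epsilon))&\text{if }d=0,\\\Theta(\epsilon^{-d})&\text{if }1\le d\le q-1.\end{cases}\tag{13}$$

*With $\epsilon=0$, the algorithm terminates finitely if and only if $d=-1$.*

*Proof. Upper bound.* We first show that, for small $h$, every $h$-cell $Q$ with $L(Q)<\nu$ lies within $O(h)$ of a defective stratum.

By (5), all of $Q$ lies within $h'=(\Lambda+1)h$ of some $x\in X^*$. Apply Proposition 5 with $h'$ and $K=2/\kappa$, and let $V$ be the stratum of the resulting point $z$. Then $Q$ lies within $2r\le\kappa\mu(z)$ of $z$, and $r=O(h)$. Since $\kappa\mu(z)<1$, the binary intervals of $Q$ are the points $z_i$.

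For small $h$, the value $z_i$ is an endpoint of $P_i(h)$ for every $i\in I(V)$, because only finitely many such values occur. Thus $Q_i$ lies on one side of $z_i$, and $Q-z$ is contained in an admissible cone. By Proposition 4(b), $V$ is defective, as claimed.

By Proposition 2(a), the number of $h$-cells with bound below $\nu$ is therefore $O(h^{-d})$ if $d\ge0$. It is zero for small $h$ if $d=-1$.

Now let $h$ be a power of two, and consider a node counted by $M(\epsilon)$ whose longest edge lies in $(h/2,h]$. By (5), $h>\epsilon/\Lambda$. By Proposition 2(b), the node lies in an $h$-cell, whose bound is also below $\nu$, and its endpoints are endpoints of the $P_i(h/2)$. Each $h$-cell contains $O(1)$ such boxes. Sum over $h$, noting that the values of $h$ that are not small contribute $O(1)$. Together with (7), this gives the upper bounds in (13). It also gives $N(0)<\infty$ when $d=-1$.

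*Lower bound.* Let $V$ be a defective stratum of dimension $d\ge0$, with a gap in the admissible cone $\mathcal C$. Choose a compact set $V_0\subseteq V$ of positive $d$-dimensional volume, taking $V_0=V$ if $d=0$. The margin is bounded away from zero on $V_0$.

Suppose that $x_i$ is not constant on $V$. There are $O(1/h)$ endpoints of $P_i(h)$, so the points of $V_0$ whose $i$th coordinate is within $\eta h$ of one of them have volume $O(\eta)$. The constant coordinates are rational, and Proposition 2(c) applies to them. We can therefore fix $\eta>0$ such that, for all small $h$, at least half of $V_0$ consists of points $z$ with the following properties:

- for $i\in I_1\setminus I(V)$, no endpoint of $P_i(h)$ lies within $\eta h$ of $z_i$;
- for $i\in I(V)$, the only such endpoint is $z_i$ itself.

For each such $z$, some $h$-cell $Q$ contains $\Omega\cap\{z+w:w\in\mathcal C,\ \|w\|\le\eta h\}$. Proposition 4(a) gives

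$$L(Q)\le\nu-\kappa\eta h.\tag{14}$$

Suppose that the algorithm stops and that $\kappa\eta h>\epsilon$. Every box containing $Q$ has a bound below $\nu-\epsilon$. By Propositions 3 and 2(b), $Q$ has been generated and partitioned.

If $d\ge1$, take $h=2\epsilon/(\kappa\eta)$. A cell meets $V$ in volume $O(h^d)$, so at least a constant multiple of $\epsilon^{-d}$ cells are partitioned.

For any $d\ge0$, (5) and (14) place the longest edge of $Q$ between $\kappa\eta h/\Lambda$ and $h$. Letting $h$ run through a geometric sequence of sufficiently small ratio thus gives distinct cells. For $\epsilon>0$, at least a constant multiple of $\log(1/\epsilon)$ of them satisfy $\kappa\eta h>\epsilon$. For $\epsilon=0$, infinitely many do, so the algorithm cannot stop. □

*Remark 2.* By (13), $d$ does not depend on the choice of $\mathcal H$. The vectors $\pi_s$ in (11) are local multipliers for the nonanticipativity constraints. The order of convergence is thus governed only by the part of $X^*$ on which such multipliers fail to exist. □

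## 4. Finite termination and lower bounds for rectangular schemes

An *$\epsilon$-cover* is a finite family of boxes, each with $L(B)\ge\nu-\epsilon$, whose union contains $X\cap\Omega$. The boxes may overlap. Let $N^*(\epsilon)$ be the least size of an $\epsilon$-cover, or $\infty$ if there is none.

Consider any branch-and-bound scheme that partitions into boxes and fathoms by bounds no stronger than $L$. When it stops with tolerance $\epsilon$, its leaves form an $\epsilon$-cover. So $N^*(\epsilon)$ bounds all such schemes from below, and in particular $N^*(\epsilon)\le N(\epsilon)+1$.

**Proposition 7. (Finite termination).** *Under A1–A3, the following are equivalent:*

*(a) Algorithm DBAB with Rule D and $\epsilon=0$ terminates finitely;*

*(b) $N^*(0)<\infty$;*

*(c) $d_D=-1$.*

*Proof.* Clearly (a) implies (b), and (c) implies (a) by Proposition 6. Suppose that a $0$-cover exists and that some stratum $V$ is defective for Rule D. Let $w_0$ and $\tilde w_s$ satisfy (10) in an admissible cone.

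Choose $z\in V$ such that no coordinate that varies on $V$ takes at $z$ the value of an endpoint used in the cover. The points $z+tw_0$ belong to $X\cap\Omega$ for small $t>0$. Some box $B$ of the cover contains them for arbitrarily small $t$, and so it contains $z$.

We check that $z+t\tilde w_s\in B$ for small $t$. If $x_i$ varies on $V$, then $z_i$ is interior to $B_i$. Otherwise $\tilde w_{si}$ has a fixed sign, by admissibility under Rule D. In that case, either $w_{0i}=0$, which forces $\tilde w_{si}=0$, or $w_{0i}$ has that sign and $B_i$ extends from $z_i$ in that direction.

As in the proof of Proposition 4(a), we obtain $L(B)<\nu$, a contradiction. □

Examples 1 and 2 below have $N^*(0)=\infty$. The next result shows that this can only be caused by ties between binary recourse decisions, and that such ties can always be removed.

Let $\sigma>0$ be a rational number such that distinct finite values of $\Psi$ differ by at least $\sigma$. Cramer's rule supplies such a $\sigma$, of polynomial encoding length, directly from the data. Part (c) uses the classical device of lexicographic perturbation.

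**Proposition 8.** *Let A1–A3 hold.*

*(a) Suppose that, for every $x\in X^*$ and every $s$, all optimal solutions of (1c) have the same binary part. Then Algorithm DBAB with Rule C or D terminates finitely for $\epsilon=0$.*

*(b) With the other data fixed, this hypothesis holds for all $(g_j)_{j\in J_2}$ outside a finite union of hyperplanes.*

*(c) The hypothesis always holds after $g_j$ is replaced by $g_j+\sigma2^{-j}$ for all $j\in J_2$. Every optimal solution of this perturbed problem is optimal for SMIP.*

*Proof.* (a) At each $z\in X^*$, only one of the polyhedral convex functions defining $f_s$ attains $f_s(z)$. Hence every $\varphi_s$ is convex, no stratum has a gap, and $d=-1$.

(b) If the hypothesis fails, there are two optimal patterns $\beta$ and $\beta'$ that differ in exactly one scenario $s$. The difference $\Psi(\beta)-\Psi(\beta')$ equals $p_s\sum_{j\in J_2}g_j(\beta_{sj}-\beta'_{sj})$ plus a term independent of $(g_j)_{j\in J_2}$. It vanishes only on a hyperplane, and there are finitely many pairs of patterns.

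(c) For each pattern, the perturbation adds a constant from $[0,\sigma)$ to the objective. Thus a solution that is optimal after the perturbation was optimal before it. Two patterns that differ in exactly one scenario receive different constants, so they cannot both be optimal after the perturbation. □

We now compare Rules C and D with all covers for $\epsilon>0$. Call a stratum of dimension $k\ge1$ *oblique* if its projection onto every set of $k$ continuous coordinates is one-to-one. No continuous coordinate is constant on an oblique stratum, so it is defective for both rules or for neither.

**Proposition 9.** *If $X^*$ contains a defective oblique stratum of dimension $k\ge1$, then $N^*(\epsilon)$ is at least a constant multiple of $\epsilon^{-k}$ for small $\epsilon$. If also $k=d$ for Rule C or D, then $N(\epsilon)=\Theta(N^*(\epsilon))$ under that rule.*

*Proof.* Let $V$ be the stratum and $Z$ its space of directions. For $a\in Z$, the directions $w$ and $w-a$ lead into the same stratum. By (9), $\varphi_s$ is linear on $Z$ and $\varphi_s(w-a)=\varphi_s(w)-\varphi_s(a)$. Also $\mathcal T-a=\mathcal T$. Finally, $c^Ta+\sum_sp_s\varphi_s(a)=0$, because $F$ is constant on $V$.

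Take any $J\subseteq I_1$ with $|J|=k$. Let $\Pi w$ be the unique vector of $Z$ that agrees with $w$ on $J$. By the identities above, applying the linear map $w\mapsto w-\Pi w$ to $w_0$ and to all $\tilde w_s$ preserves (10). So $V$ has a gap in

$$\mathcal C_J\equiv\{w:w_i=0,\ \forall i\in J\cup I_2\}.$$

Fix a compact $V_0\subseteq V$ of positive volume, and let $t=2\epsilon/\kappa$ be less than the least margin on $V_0$. Let $B$ belong to an $\epsilon$-cover, and let $z\in B\cap V_0$. Suppose that at most $k$ continuous coordinates $z_i$ are within $t$ of an endpoint of $B_i$, and choose $J$ to include them. Proposition 4(a) with $\mathcal C_J$ then gives $L(B)\le\nu-2\epsilon$, which is impossible.

Hence $B\cap V_0$ is covered by $O(1)$ sets, in each of which $k$ continuous coordinates are confined to intervals of length $2t$. By obliqueness, its volume is $O(\epsilon^k)$. This proves the first statement. The second follows from Proposition 6. □

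## 5. Order of convergence under Branching Rules A and B

Under Rules A and B, some edges may stay long, so the cell argument does not apply. Define

$$e\equiv\min\{\dim X^*,\ q-1\}.$$

In this section, distances and projections refer to the $q$ continuous coordinates.

**Proposition 10.** *There are a finite union $\mathcal E\subseteq R^q$ of polytopes of dimension at most $e$, contained in the projection of $\Omega$, and a constant $\Lambda'$, such that $\operatorname{dist}(\bar x,\mathcal E)\le\Lambda'\theta$ whenever $L(B)<\nu$.*

*Proof.* If $\dim X^*<q$, take the projection of $X^*$ and use (5). Otherwise, consider the strata in $\Omega$ that have binary $I_2$-coordinates and dimension less than $q$. Let $\mathcal E$ be the union of the projections of their closures.

Suppose that $L(B)<\nu$ and $\operatorname{dist}(\bar x,\mathcal E)>3q\theta$. By (5), $\theta>0$. Fix the binary coordinates at their values in $\bar x$. By (4), the $\xi_s$ share these values. The box

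$$P\equiv\{x\in B:\|x-v\|\le3q\theta\}$$

contains $\bar x$ and has diameter at most $3q\theta$, so it misses $\mathcal E$. It therefore lies in a single $q$-dimensional stratum, which is contained in $X$.

Let $\check f_s$ be the convex envelope of $f_s$ over $B$, extended by $+\infty$. Since $\bar x$ is interior to $X$ in the continuous coordinates, it minimizes $c^Tx+\sum_sp_s\check f_s(x)$ locally, and hence over all of $R^q$. The subdifferential of a sum of polyhedral convex functions is the sum of their subdifferentials [17, Theorem 23.8]. So there are affine functions $\ell_s\le f_s$ on $B$ with

$$\ell_s(\bar x)=\check f_s(\bar x)=E[f_s(\xi_s)],\qquad c^Tx+\sum_sp_s\ell_s(x)=L(B),\ \forall x.$$

In particular, $f_s-\ell_s$ vanishes at every value of $\xi_s$.

Since $F(v)\ge\nu>L(B)$, we have $f_s(v)>\ell_s(v)$ for some $s$. On $P$, the function $f_s-\ell_s$ is nonnegative and affine, or identically $+\infty$. Its zeros in $P$ form a possibly empty face that misses $v$. They therefore lie in a facet $|x_i-v_i|=\min\{|B_i|,3q\theta\}$.

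By (4) and Markov's inequality, $\xi_s$ lies in that facet with probability at most $1/2$. It lies outside $P$ with probability at most $\sum_i\theta_i/(3q\theta)\le1/3$. One of these events must occur, which is a contradiction. □

**Proposition 11. (Branching Rules A and B).** *Let A1–A3 hold. Under Rule A or B, as $\epsilon\downarrow0$,*

$$N(\epsilon)=O\big(\epsilon^{-e}\log^{q-e}(1/\epsilon)\big).\tag{15}$$

*In particular, $N(\epsilon)=O(\log^q(1/\epsilon))$ if $X^*$ is finite.*

*Proof.* Consider the subtree formed by the nodes counted in $M(\epsilon)$ and their children. When such a node is split in coordinate $p$, each child $B'$ satisfies $|B'_p|\ge\theta$ and $\operatorname{dist}(\bar x,B')\le|B'_p|$. By (5) and Proposition 10,

$$|B'_p|>\epsilon/\Lambda,\qquad\operatorname{dist}(B',\mathcal E)\le(1+\Lambda')|B'_p|.\tag{16}$$

So the subtree is finite, and by (7) it suffices to count its leaves.

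The *type* of a leaf $B$ is the vector of powers of two $\tau_i$ with $\tau_i\le|B_i|<2\tau_i$. Fix a type, and number the coordinates so that $\tau_1\le\cdots\le\tau_q$. Let $\tau_{q+1}$ be a fixed power of two exceeding all edges of $\Omega$. Let $\mathcal E_k$ be the projection of $\mathcal E$ onto the first $k$ coordinates. It has dimension at most $\min\{k,e\}$.

For each $k$, the projection of $B$ onto the first $k$ coordinates lies within $O(\tau_k)$ of $\mathcal E_k$. To see this, take the last split in one of these coordinates on the path to $B$. The resulting child $B'$ has the same first $k$ intervals as $B$, all shorter than $2\tau_k$, so (16) applies. If there is no such split, the projection contains $\mathcal E_k$ and has diameter less than $2\tau_k$.

In each leaf of the given type, choose a point $a$ such that each $a_i$ is a multiple of $\tau_i$ other than the upper endpoint of $B_i$. Distinct leaves receive distinct points. For $k=1,\ldots,q+1$, obtain $a^k$ by rounding each $a_i$ down to a multiple of $\max\{\tau_i,\tau_k\}$. Then $a^1=a$, and $a^{q+1}$ has $O(1)$ possible values.

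Given $a^{k+1}$, the coordinates of $a^k$ beyond the $k$th are determined. Its first $k$ coordinates form a point of the grid of spacing $\tau_k$, in a given cube of side $\tau_{k+1}$, within $O(\tau_k)$ of $\mathcal E_k$. There are $O((\tau_{k+1}/\tau_k)^{\min\{k,e\}})$ such points. The number of leaves of this type is therefore

$$O\Big(\prod_{k=1}^q(\tau_{k+1}/\tau_k)^{\min\{k,e\}}\Big)=O\Big(\frac1{\tau_1\cdots\tau_e}\Big).$$

For small $\epsilon$, each $\tau_i$ is a power of two between $\epsilon/(2\Lambda)$ and $\tau_{q+1}$. In the sum over all types, each of $e$ coordinates contributes a factor $O(1/\epsilon)$, and each of the others contributes $O(\log(1/\epsilon))$. This gives (15). □

## 6. Illustrative examples

We specify the recourse functions directly. Up to an additive constant, any minimum of finitely many rational convex piecewise linear functions on $\Omega$ has the form (1c). One bounded continuous variable carries the cost, and binary variables select the function. In all examples, $I_2=\emptyset$ and $\nu=0$. Except in Example 4, $X=R^q$, $c=0$, and there are two equally likely scenarios.

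**Example 1** (*every exponent occurs*). Let $1\le k\le q-1$ and $\Omega=[-1,1]^q$. Let $Z$ be the column space of the $q\times k$ Vandermonde matrix $(i^{j-1})$, and let $D$ be a rational matrix with kernel $Z$. Take

$$f_1(x)=-\|Dx\|,\qquad f_2(x)=2\|Dx\|.$$

Then $X^*=Z\cap\Omega$, and its $k$-dimensional strata are oblique. They are defective, since (10) holds with $\tilde w_2=w_0=0$ and with $\tilde w_1=\pm w$ equally likely, for any $w\notin Z$.

Thus $d_C=d_D=e=k$ and $N^*(\epsilon)=\Theta(\epsilon^{-k})$. In particular, no branching rule can reduce the power of $\epsilon$ in (15).

**Example 2** (*a unique optimum without a finite cover*). On $\Omega=[0,1]^2$, take

$$f_1(x)=-3|x_1-x_2|,\qquad f_2(x)=3|x_1-x_2|+x_1+x_2.$$

Then $X^*=\{0\}$. Let $\tilde w_1$ equal $(2,0)$ or $(0,2)$ with equal probabilities, and let $\tilde w_2=w_0=(1,1)$. The expression in (10) equals $-2$, so $d_C=d_D=0$. Rules C and D take $\Theta(\log(1/\epsilon))$ steps, and $N^*(0)=\infty$.

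**Example 3** (*Rule D versus Rule C*). On $\Omega=[0,1]^q$, take $f_1(x)=-|x_1-1/3|$ and $f_2(x)=2|x_1-1/3|$. Since $1/3$ is not dyadic, $d_C=q-1$. The two boxes separated by $x_1=1/3$ form a $0$-cover, so Rule D is finite.

**Example 4** (*Proposition 8(a) fails for Rule A*). Let $S=1$, $c=(1,1)$, and

$$f_1(x)=\min\{0,\ 1-x_1-x_2\},\qquad X=\{x:4x_1+x_2\ge0,\ x_1+4x_2\ge0\}.$$

Let $\Omega=[-3/10,1]\times[-3/11,1]$. The unique optimum is $x=0$, where only one piece of $f_1$ is active. Hence Rules C and D are finite.

On a box $[-a,1]\times[-b,1]$ with $0<a,b<1/3$, the program LBMP minimizes

$$x_1+x_2-\min\Big\{\frac{x_1+a}{1+a},\ \frac{x_2+b}{1+b}\Big\}.$$

This is negative at $x=0$, so the box cannot be fathomed at zero tolerance.

Suppose that $a>b$; the case $b>a$ is symmetric. The two ratios agree at

$$\bar x=(-t,4t),\qquad t=\frac{a-b}{5+4a+b}.$$

The feasible directions at $\bar x$ form two cones of linearity, whose extreme rays are $(-1,4)$, $(1+a,1+b)$ and $(1,-4)$. The slopes along these rays are $3+1/(1+a)$, $1+a+b$ and $4/(1+b)-3$. All are positive, so $\bar x$ is the unique minimizer. Moreover,

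$$\theta_1=a-t,\qquad\theta_2\le b+4t=\theta_1\frac{1+b}{1+a}<\theta_1.$$

Rule A thus creates a box of the same form, with $a$ replaced by $t\in(0,a)$.

It remains to exclude $a=b$. Work modulo 3 with rationals whose denominators are prime to 3. Initially $a/3\equiv1$ and $b/3\equiv-1$. Since $t/3\equiv2/5\equiv1$, an update of $a$ preserves these congruences, and so does the symmetric update of $b$. Hence $a\ne b$ throughout, and Rule A never terminates.

**Example 5** (*obliqueness is needed in Proposition 9*). On $\Omega=[0,1]^5$, let $\lambda_1=x_1-x_2$, $\lambda_2=x_3+x_4-2x_5$ and $\lambda_3=x_3-x_4$. Take

$$f_1=-\min\{|\lambda_1|,|\lambda_2|\}-|\lambda_3|,\qquad f_2=\max\{|\lambda_1|,|\lambda_2|\}+|\lambda_3|.$$

The three-dimensional strata in $\{\lambda_1=\lambda_2=0\}$ are defective, as $\tilde w_1=\pm(1,0,1,0,0)$ and $\tilde w_2=0$ show. So $d_D\ge3$. Nevertheless, $N^*(\epsilon)=\Theta(\epsilon^{-3/2})$.

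For the upper bound, let $\delta_j$ be the least $\delta\ge0$ such that $\lambda_j\ge-\delta$ on $B$ or $\lambda_j\le\delta$ on $B$. For a suitable sign, $\pm\lambda_j\le|\lambda_j|\le\pm\lambda_j+2\delta_j$ on $B$. Substituting these affine estimates in (3) gives

$$L(B)\ge-\min\{\delta_1,\delta_2\}-\delta_3.$$

Cut the $(x_3,x_4)$-square into $O(\epsilon^{-1/2})$ diagonal squares of side at most $\sqrt\epsilon$, and $O(\epsilon^{-1/2})$ rectangles with $\delta_3=0$. Over each rectangle, cut the $(x_1,x_2)$-square in the same way into $O(1/\epsilon)$ pieces with $\delta_1\le\epsilon$. Cut each diagonal square into $O(1/\epsilon)$ squares of side at most $\epsilon/4$, so that $\delta_3\le\epsilon/4$. Over each of these, cut the range of $x_5$ into at most three intervals with $\delta_2\le\epsilon/2$. The result is an $\epsilon$-cover with $O(\epsilon^{-3/2})$ boxes.

For the lower bound, parametrize the set $\{x\in\Omega:\lambda_1=\lambda_2=0,\ |\lambda_3|\le\sqrt\epsilon\}$ by $(x_1,x_3,x_4)$. Its volume is at least $\sqrt\epsilon$. A box $B$ meets it in the product of an interval of some length $a$ and a convex set of some diameter $b$. Let $z$ be the midpoint of two points of this product that realize both $a$ and $b$.

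Then $z\pm w\in B$ for a vector $w$ with $w_1=a/2$, one of $w_3,w_4$ equal to $b/2$, and all other entries zero. Taking $\xi_1=z\pm w$ and $\xi_2=z$ in (3) gives

$$2L(B)\le-\tfrac12\min\{a,b\}-\max\{0,\ b/2-\sqrt\epsilon\}.$$

If $L(B)\ge-\epsilon$, then $\min\{a,b\}\le4\epsilon$ and $b\le2\sqrt\epsilon+4\epsilon$. The box thus covers volume at most $ab^2=O(\epsilon^2)$, and the lower bound follows.

## 7. Summary and conclusion

We have turned the limiting convergence result of Sherali and Zhu into a quantitative one, for feasible, bounded instances with rational data and finitely many scenarios. Under the two longest-edge rules, a single integer $d$, defined by the failure of local multipliers on the optimal set, gives the exact order of the tree size and decides finite termination. Branching at fractions with small denominators is finite whenever any rectangular scheme with the same bounds is finite. Breaking the ties between binary recourse decisions makes both rules finite on every instance. For Rules A and B we have obtained an upper bound whose power of $\epsilon$ is sharp in the worst case.

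These results count nodes for a fixed instance. The constants, including the size of the finite tree in Proposition 8(c), may be very large, and no claim is made about running time. We have not treated the variant in which the first-stage integrality restrictions are relaxed in (2). Two questions remain open: the exact order of Rules A and B on a given instance, and a formula for the order of $N^*(\epsilon)$ without obliqueness. Example 5 shows that the exponent of the latter need not be an integer.
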